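# Cramér's condition and nearest neighbor distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0<\alpha<d$, we study the probability that the sum of the $\alpha$th powers of the nearest neighbor distances, in a sample of size $n$ from a density on $\mathbb R^d$, departs from its law of large numbers. We give a necessary and sufficient condition on the density for this probability to be exponentially small. For densities with tails $e^{-(1+o(1))h}$, where $h$ is continuous, positive and homogeneous of degree $\beta>0$, the upper tail is subexponential precisely when $\beta\le \alpha d/(d-\alpha)$, and in that range we find its exact logarithmic asymptotics. The total nearest neighbor length of a planar Gaussian sample is a borderline case. It exceeds its typical value by a factor $1+u$ with probability $\exp(-(\sqrt3/2+o(1))u^2n/\log n)$, the constant coming from the triangular lattice.

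## 1 Introduction

Sums of powers of nearest neighbor distances are standard estimators of Rényi and Tsallis entropies [8, 11], and their laws of large numbers have been much studied [12, 13, 18]. For the mean of independent identically distributed variables, the law of large numbers holds at an exponential rate exactly when Cramér's condition of a finite exponential moment is met [1]. In this note we ask what replaces Cramér's condition for nearest neighbor sums, and what the rate is when the condition fails.

Fix $d,j\in\mathbb N$ and $\alpha\in(0,d)$. For finite $\mathcal X\subset\mathbb R^d$ and $x\in\mathcal X$, write $D(x,\mathcal X)$ for the Euclidean distance from $x$ to its $j$th nearest neighbor in $\mathcal X\setminus\{x\}$, with $D(x,\mathcal X):=\infty$ if $\operatorname{card}(\mathcal X)\le j$. Let $X_1,X_2,\dots$ be independent with density $f$ and distribution $F$. For $n>j$ put $\mathcal X_n:=\{X_1,\dots,X_n\}$, $D_i:=D(X_i,\mathcal X_n)$, and
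$$
Z_n:=n^{-1}\sum_{i=1}^n (n^{1/d}D_i)^\alpha .
$$
Three exponents will recur:
$$
\rho:=1-\frac{\alpha}{d},\qquad \beta_c:=\frac{\alpha d}{d-\alpha}=\frac\alpha\rho,\qquad p:=\frac{d-\alpha}{\alpha}=\frac d{\beta_c}.
$$
Thus $Z_n=n^{-\rho}\sum_iD_i^\alpha$. With $\omega_d$ the volume of the unit ball, set
$$
\ell:=\omega_d^{-\alpha/d}\,\frac{\Gamma(j+\alpha/d)}{\Gamma(j)}\int_{\mathbb R^d}f(x)^\rho\,dx\ \in(0,\infty].
$$

Penrose and Yukich [13, Theorem 3] proved that $Z_n\to\ell$ in $L^1$ if $\ell<\infty$ and $E|X_1|^r<\infty$ for some $r>\beta_c$. They also showed that $\beta_c$ cannot be lowered. We shall see that the same exponent governs large deviations, this time as the power in an exponential moment. An exponential moment of $|X_1|^{\beta_c}$ is necessary for an exponential rate, but it is not sufficient. At the borderline the cheapest way to make $Z_n$ too large is to surround the sample by a sparse halo of well-spaced points, spread over order $\log n$ dyadic scales.

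## 2 Results

Let $B(x,r)$ be the closed ball of radius $r$ centered at $x$. Call a sequence of probabilities *exponentially small* if it is $O(e^{-cn})$ for some $c>0$. For real $m\ge1$ define
$$
s_m(x):=\min\big\{s\ge1:\ mF(B(x,sm^{-1/d}))\ge e^{-s^\alpha}\big\},\qquad
J(m):=\int_{|x|\le m^{1/\beta_c}}s_m(x)^{\alpha-d}\,dx .
$$
Informally, $s_m(x)$ is the smallest rescaled radius at which the gain $s^\alpha$ from an isolated sample point near $x$ covers the logarithmic cost of putting it there.

**Theorem 1.** *For any density $f$, the following are equivalent.*

*(a) $\ell<\infty$, and $P[|Z_n-\ell|>t]$ is exponentially small for every $t>0$.*

*(b) $P[Z_n>y]$ is exponentially small for some finite $y$.*

*(c) $E\exp(\lambda|X_1|^{\beta_c})<\infty$ for some $\lambda>0$, and $\sup_{m\ge1}J(m)<\infty$.*

For regular tails this becomes an integral test.

**Corollary 1.** *If (a) holds, then*
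$$
\int_{\{f>0\}}\big(1+\log^+(1/f(x))\big)^{-p}dx<\infty. \tag{1}
$$
*Conversely, (a) holds if $f(x)\le e^{-\psi(|x|)}$ for large $|x|$, where $\psi$ is positive and nondecreasing with $\int_1^\infty u^{d-1}\psi(u)^{-p}du<\infty$. In particular, (a) and (1) are equivalent if $-\log f(x)=\Theta(\psi(|x|))$ as $|x|\to\infty$ for some positive nondecreasing $\psi$.*

For the remaining results we assume that
$$
-\log f(x)=(1+o(1))\,h(x)\quad\text{as }|x|\to\infty, \tag{2}
$$
where $h$ is continuous, positive away from the origin, and satisfies $h(ux)=u^\beta h(x)$ for all $u>0$, with $\beta>0$. This covers nondegenerate Gaussian densities and their finite mixtures, and it implies $\ell<\infty$. Let $V_h$ be the volume of $\{h\le1\}$.

Two extremal constants are needed. The first is the worst-case constant
$$
\tau:=\lim_{k\to\infty}k^{-\rho}\sup\Big\{\sum_{x\in\mathcal Y}D(x,\mathcal Y)^\alpha:\ \mathcal Y\subset[0,1]^d,\ \operatorname{card}(\mathcal Y)=k\Big\}, \tag{3}
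$$
which exists in $(0,\infty)$ by Lemma 3 below. For the second, given finite $\mathcal Y\subset\mathbb R^d\setminus\{0\}$, put
$$
D_0(x,\mathcal Y):=\min(D(x,\mathcal Y),|x|),\qquad L_0(\mathcal Y):=\sum_{x\in\mathcal Y}D_0(x,\mathcal Y)^\alpha,\qquad H(\mathcal Y):=\sum_{x\in\mathcal Y}h(x).
$$
Let $\kappa$ be the infimum of the scale-invariant ratio $H(\mathcal Y)/L_0(\mathcal Y)^{\beta/\alpha}$ over nonempty such $\mathcal Y$.

**Theorem 2.** *Assume (2) and let $t>0$. As $n\to\infty$,*
$$
-\log P[Z_n>\ell+t]=
\begin{cases}
\Theta(n), & \beta>\beta_c,\\[2pt]
(1+o(1))\,(t/\tau)^{1/\rho}\,n\,(pV_h\log n)^{-1/p}, & \beta=\beta_c,\\[2pt]
(1+o(1))\,\kappa\, t^{\beta/\alpha}\,n^{\beta/\beta_c}, & \beta<\beta_c .
\end{cases}
$$
*In the last case $0<\kappa\le\min_{|x|=1}h(x)$, with equality on the right if and only if $\beta\le\alpha$.*

**Corollary 2.** *Let $d=2$ and $j=\alpha=1$, and let $f$ be any nondegenerate Gaussian density. Then for every $u>0$,*
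$$
\lim_{n\to\infty}\frac{\log n}{n}\,\log P[Z_n>(1+u)\ell]=-\frac{\sqrt3}{2}\,u^2 .
$$

The last result locates the excess in the borderline case. It is spread uniformly with respect to $\log|x|$.

**Theorem 3.** *Assume (2) with $\beta=\beta_c$, and let $t>0$ and $\theta\in(0,1]$. Conditionally on $\{Z_n>\ell+t\}$,*
$$
n^{-\rho}\sum_{i\le n:\ |X_i|\le n^{\theta/\beta}}D_i^\alpha\ \to\ \ell+\theta t\quad\text{in probability.}
$$

*Remarks.*

(i) *Theorem 1.* Condition (c) does not involve $j$, so an exponential rate for one $j$ gives one for every $j$. Corollary 2 shows that the exponential moment in (c) does not suffice alone. Nor does (1), since a uniform density on a set of finite volume may have no moments. Lower deviations are exponentially unlikely for every density (Lemma 2).

(ii) *Gaussian samples.* By Corollary 1, the rate for a nondegenerate Gaussian density is exponential if and only if $\alpha<2d/(d+2)$. Equivalently, the Rényi order $\rho$ must exceed $d/(d+2)$.

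(iii) *Earlier work on large deviations.* Volume-order large deviations for Euclidean and nearest neighbor functionals of points in cubes are studied in [16, 15], and lower tails in [5]. Deviation bounds for Rényi entropy estimators with bounded support appear in [11]. The closest result we know is that of Hirsch and Willhalm [6], who find subexponential upper tails for a homogeneous Poisson process when $\alpha>d$, with a rate given by a geometric optimization problem. Their excess comes from holes in the process. Ours occurs for $\alpha<d$ and comes from the tails of $f$. The results on unbounded supports in [3, 13, 14] concern whether a law of large numbers holds, and we know of no earlier exact large deviation rates for these sums in that setting.

(iv) *Outliers.* For $\beta\le\alpha$, the constant in Theorem 2 is the cost of a single outlier, as for sums with stretched exponential tails [10]. For $\alpha<\beta<\beta_c$, several outliers are exponentially more likely than one to produce the excess.

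(v) *Methods.* The combination of dyadic shells with Hölder's inequality goes back to work on unbounded supports in [14, 19, 13]. Lemma 5 is a version with the sharp constant. Worst-case constants like (3) were studied by Steele and Snyder [17], and the boundary functional used in Lemma 3 follows the approach of [19].

(vi) *What is not done.* We do not identify the constant when $\beta>\beta_c$. We expect analogs of Theorem 2 for minimal spanning trees and shortest tours, but do not prove them.

## 3 Proofs

The letters $c,C$ denote positive finite constants that do not depend on $n$ or $m$ and may vary between occurrences. We use the identities $1/\rho=1+1/p$, $\ d/\alpha=1+p$, $\ \rho/p=\alpha/d$ and $\beta_c=\alpha+\alpha\beta_c/d$. The first lemma is standard; compare [2, 19].

**Lemma 1.** *Let $\mathcal Y\subset\mathbb R^d$ be finite.*

*(i) No point lies in more than $j$ of the open balls with centers $x\in\mathcal Y$ and radii $D(x,\mathcal Y)/2$. Hence, if $A\subset \mathcal Y$ has diameter at most $a$, then*
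$$
\sum_{x\in A}\min(D(x,\mathcal Y),a)^d\le Ca^d,\qquad \sum_{x\in A}\min(D(x,\mathcal Y),a)^\alpha\le Ca^\alpha\operatorname{card}(A)^\rho .
$$

*(ii) Adding a point to $\mathcal Y$ changes $D(x,\mathcal Y)$ for at most $C$ points $x$.*

*Proof.* If $j+1$ of the balls had a common point, the center $x$ of the largest would have $j$ other centers at distance less than $D(x,\mathcal Y)$, which is impossible. The two bounds follow by comparing volumes and by Hölder's inequality.

For (ii), adding $y$ affects $x$ only if $|x-y|<D(x,\mathcal Y)$. A cone with apex $y$ and angular diameter at most $\pi/3$ contains at most $j$ such points, since the one farthest from $y$, say $x$, is within $|x-y|$ of the others. Boundedly many such cones cover $\mathbb R^d$. ∎

For $M>0$ put $T_{n,M}:=n^{-1}\sum_i\min(n^{1/d}D_i,M)^\alpha$.

**Lemma 2.** *For any density $f$, we have $ET_{n,M}\to\ell_M$ as $n\to\infty$, where $\ell_M\uparrow\ell$ as $M\to\infty$. Also, with $c=c(d,j)$,*
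$$
P[|T_{n,M}-ET_{n,M}|>\varepsilon]\le2\exp(-c\varepsilon^2nM^{-2\alpha}). \tag{4}
$$
*In particular, $P[Z_n\le y]$ is exponentially small for every $y<\ell$.*

*Proof.* Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. The number of $X_2,\dots,X_n$ in $B(x,un^{-1/d})$ is asymptotically Poisson with mean $\omega_df(x)u^d$. So, given $X_1=x$, the variable $n^{1/d}D_1$ converges in law to $(G/(\omega_df(x)))^{1/d}$, where $G$ is Gamma$(j,1)$. Bounded and monotone convergence give the first assertion.

By Lemma 1(ii), moving one sample point changes $T_{n,M}$ by at most $CM^\alpha/n$. So (4) follows from the bounded differences inequality [9]. Finally, $Z_n\ge T_{n,M}$. ∎

*Proof of Theorem 1.* Put $r_m(x):=m^{-1/d}s_m(x)$. Since $B(x,r)\subset B(x',r+|x-x'|)$, the function $r_m$ is 1-Lipschitz. Also
$$
\int_{|x|\le m^{1/\beta_c}}r_m(x)^{\alpha-d}dx=m^\rho J(m).
$$
Clearly (a) implies (b).

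*(c) implies (a).* Let $U:=B(0,m^{1/\beta_c})$ and $U':=B(0,m^{1/\beta_c}/3)$. We first show that, uniformly in $m,u\ge1$,
$$
F(\{x\in U':u<s_m(x)\le2u\})\le Cu^{d-\alpha}e^{-u^\alpha}. \tag{5}
$$
Choose a maximal subset $\{x_1,\dots,x_k\}$ of this set with mutual distances exceeding $um^{-1/d}$. The balls $B(x_i,um^{-1/d})$ cover the set, and each has $F$-measure at most $m^{-1}e^{-u^\alpha}$, because $u<s_m(x_i)$. The balls $B(x_i,m^{-1/d}/2)$ are disjoint and lie in $U$, and $s_m\le3u$ on them. Hence $ckm^{-1}u^{\alpha-d}\le J(m)\le C$, and (5) follows.

Now fix $\delta\in(0,1)$ and take $m=\delta n$. By the exponential moment, $P[\mathcal X_n\not\subset U']$ is exponentially small. Suppose $\mathcal X_n\subset U'$, so that each ball $B(X_i,D_i/2)$ lies in $U$. If $D_i>r_m(X_i)$, then $r_m\le2D_i$ on this ball, and so $D_i^\alpha\le C\int_{B(X_i,D_i/2)}r_m^{\alpha-d}$. By Lemma 1(i), these indices contribute at most $Cn^{-\rho}m^\rho J(m)\le C\delta^\rho$ to $Z_n$.

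Split the other indices according to whether $n^{1/d}D_i\le M$. This gives
$$
Z_n\le T_{n,M}+C\delta^\rho+\delta^{-\alpha/d}n^{-1}\sum_{i=1}^n\xi_i,\qquad
\xi_i:=s_m(X_i)^\alpha\,\mathbf 1\{X_i\in U',\ s_m(X_i)>M\delta^{1/d}\},
$$
with $C$ independent of $\delta$ and $M$. Let $\eta:=2^{-\alpha-1}$. Summing (5) over $u=2^kM\delta^{1/d}$, $k\ge0$, shows that $Ee^{\eta\xi_1}\to1$ as $M\to\infty$, uniformly in $n$. Fix $M$ with $Ee^{\eta\xi_1}\le e^{\eta\delta/2}$. Then $P[\sum_i\xi_i>\delta n]\le e^{-\eta\delta n/2}$.

By Lemma 2, it follows that $Z_n\le\ell_M+C\delta^\rho$ outside an event of exponentially small probability. The last assertion of Lemma 2 now forces $\ell<\infty$. Since $\ell_M\le\ell$ and $\delta$ is arbitrary, (a) follows.

*(b) implies (c).* Suppose $P[Z_n>y]\le e^{-3bn}$ for large $n$, where $y,b>0$. Fix $R\ge1$ with $F(B(0,R))\ge e^{-b}$.

*Step 1: the exponential moment.* If $X_2,\dots,X_n\in B(0,R)$ and $|X_1|>R+y^{1/\alpha}n^{1/\beta_c}$, then $Z_n>y$. Hence $P[|X_1|>R+y^{1/\alpha}n^{1/\beta_c}]\le e^{-2bn}$ for large $n$. This gives the first condition in (c).

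*Step 2: a packing bound.* Let $m$ be large. We claim that if finitely many points $x_i$ satisfy $|x_i|\le m^{1/\beta_c}$, and the balls $B(x_i,2r_m(x_i))$ are disjoint, then
$$
\sum_i r_m(x_i)^\alpha\le Cm^\rho. \tag{6}
$$
Write $a_i:=r_m(x_i)$. For $m\ge e^b$ we have $m^{-1/d}\le a_i\le|x_i|+R$.

Consider first those $i$ for which $B(x_i,2a_i)$ meets $B(0,R)$. If $a_i>R$, this ball contains a ball of radius $R$ inside $B(0,3R)$. There are at most $3^d$ such $i$, and each has $a_i^\alpha\le Cm^\rho$. If $a_i\le R$, the ball lies in $B(0,5R)$, and these $i$ contribute at most $m^\rho\sum a_i^d\le Cm^\rho$. We may therefore assume that all the balls, say $k$ of them, miss $B(0,R)$.

Put $u:=\sum_is_m(x_i)^\alpha\ge k$. The claim is that $u\le Cm$, so assume $u\ge m$. Take $n:=\lceil u\max(2,1/b)\rceil$, so that $n-k\ge m$ and $u\le bn$. Consider the event that each $B(x_i,a_i)$ contains exactly one point of $\mathcal X_n$, and the remaining points lie in $B(0,R)$. Its probability is at least
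$$
e^{-bn}\prod_{i=1}^k mF(B(x_i,a_i))\ \ge\ e^{-bn-u}\ \ge\ e^{-2bn}\ >\ P[Z_n>y].
$$
On this event, the point in $B(x_i,a_i)$ is at distance at least $a_i$ from all others, so $Z_n\ge n^{-\rho}m^{-\alpha/d}u$. This lower bound therefore cannot exceed $y$. As $n\le Cu$, we obtain $u^{\alpha/d}\le Cm^{\alpha/d}$, which proves (6).

*Step 3: a recursion for $J$.* Fix $\Lambda>1$ with $4^{d-\alpha}\Lambda^{-\rho}\le1/2$, and put $m':=m/\Lambda$. Since $s_m\ge1$,
$$
m'F(B(x,r_m(x)))\ge\exp\big(-(1+\log\Lambda)s_m(x)^\alpha\big).
$$
Hence $r_{m'}\le Cr_m$ everywhere, with $C=\Lambda^{1/d}(1+\log\Lambda)^{1/\alpha}$.

Split $B(0,m^{1/\beta_c})$ into three sets. Let $U_1$ and $U_2$ be the parts of $B(0,(m')^{1/\beta_c})$ on which $r_{m'}\le4r_m$ and $r_{m'}>4r_m$ respectively, and let $U_3$ be the remaining shell. By the choice of $\Lambda$,
$$
m^{-\rho}\int_{U_1}r_m^{\alpha-d}\le J(m')/2 .
$$

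Next choose a maximal family of points $x_i\in U_2$ such that the balls $B(x_i,r_{m'}(x_i)/2)$ are disjoint. Every $x\in U_2$ satisfies $|x-x_i|\le(r_{m'}(x)+r_{m'}(x_i))/2$ for some $i$. By the Lipschitz property, $r_{m'}(x)/r_{m'}(x_i)\in[1/3,3]$, and so $|x-x_i|\le2r_{m'}(x_i)$. The definition of $U_2$ makes the balls $B(x_i,2r_m(x_i))$ disjoint. Thus (6) gives
$$
\int_{U_2}r_m^{\alpha-d}\le C\int_{U_2}r_{m'}^{\alpha-d}\le C\sum_ir_{m'}(x_i)^\alpha\le C\sum_ir_m(x_i)^\alpha\le Cm^\rho .
$$

Finally let $x\in U_3$, so that $m\le\Lambda|x|^{\beta_c}$. For $0<\varepsilon\le1/2$, Step 1 gives
$$
mF(B(x,\varepsilon|x|))\le C|x|^{\beta_c}e^{-c|x|^{\beta_c}},
\qquad\text{while}\qquad
(m^{1/d}\varepsilon|x|)^\alpha\le\varepsilon^\alpha\Lambda^{\alpha/d}|x|^{\beta_c}.
$$
So for a small fixed $\varepsilon$ and all large $m$, we have $r_m(x)\ge\varepsilon|x|$ on $U_3$. Hence $\int_{U_3}r_m^{\alpha-d}\le Cm^{\alpha/\beta_c}=Cm^\rho$.

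Altogether, $J(m)\le J(m/\Lambda)/2+C$ for large $m$. Since $J(m)\le\omega_dm^p$ is bounded on bounded intervals, $J$ is bounded. ∎

*Proof of Corollary 1.* At a Lebesgue point with $f(x)>0$, we have $mF(B(x,sm^{-1/d}))\to\omega_ds^df(x)$. Hence
$$
\limsup_{m\to\infty}s_m(x)\le C(1+\log^+(1/f(x)))^{1/\alpha},
$$
and (1) follows from (c) by Fatou's lemma.

Conversely, suppose $f(x)\le e^{-\psi(|x|)}$ for $|x|\ge R$, with $\psi$ as stated. Monotonicity and integrability give $u^d\psi(u)^{-p}\to0$, that is, $\psi(u)/u^{\beta_c}\to\infty$. So the exponential moment is finite. If $|x|\ge2R$ and $r_m(x)\le|x|/2$, then $s=s_m(x)$ satisfies $e^{-s^\alpha}\le\omega_ds^de^{-\psi(|x|/2)}$, so that $s^\alpha\ge c\psi(|x|/2)$. Therefore
$$
J(m)\le C+C\int_{|x|\ge2R}\psi(|x|/2)^{-p}dx+Cm^{-\rho}\int_{|x|\le m^{1/\beta_c}}|x|^{\alpha-d}dx\le C .
$$
Theorem 1 gives (a). The final assertion follows on replacing $\psi$ by a constant multiple. ∎

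The proof of Theorem 2 uses three more lemmas. For finite $\mathcal Y\subset[0,1]^d$ put
$$
L_\partial(\mathcal Y):=\sum_{x\in\mathcal Y}\min\big(D(x,\mathcal Y),\operatorname{dist}(x,\partial[0,1]^d)\big)^\alpha .
$$

**Lemma 3.** *The limit (3) exists in $(0,\infty)$ and equals $\sup_{\mathcal Y\ne\emptyset}L_\partial(\mathcal Y)/\operatorname{card}(\mathcal Y)^\rho$. Given $\varepsilon,b>0$, there is $C$ such that for all finite $\mathcal Y\subset[0,1]^d$,*
$$
\sum_{x\in\mathcal Y}\min(D(x,\mathcal Y),b)^\alpha\le(1+\varepsilon)\tau\operatorname{card}(\mathcal Y)^\rho+C. \tag{7}
$$
*If $d=2$ and $j=1$, then $\tau=(2/\sqrt3)^{\alpha/2}$.*

*Proof.* For now let $\tau$ denote the supremum, which is finite by Lemma 1(i). Choose $\delta\in(0,1)$ with $(1+2\delta)^\alpha\le1+\varepsilon$. By Lemma 1(i), at most $C\delta^{-d}$ points have $D(x,\mathcal Y)>\delta$. For the other points, $D(x,\mathcal Y)$ is at most the distance from $x$ to the boundary of $[-\delta,1+\delta]^d$. By scaling, they contribute at most $(1+2\delta)^\alpha\tau\operatorname{card}(\mathcal Y)^\rho$. This proves (7).

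Taking $b=\sqrt d$ shows that the upper limit in (3) is at most $\tau$. For the lower limit, fix a set $\mathcal P$ of $k_0$ points in $(0,1)^d$. Divide the cube into $q^d$ equal subcubes, where $q=\lfloor(k/k_0)^{1/d}\rfloor$. Put a scaled copy of $\mathcal P$ in all the subcubes but one, and put the remaining points in that one. The resulting sum is at least
$$
(q^d-1)q^{-\alpha}L_\partial(\mathcal P)\sim k^\rho L_\partial(\mathcal P)/k_0^\rho .
$$

For the planar case we use a theorem of Fejes Tóth [4] (see also [7]). Consider a family of open discs, with radii bounded away from zero and infinity, none of which contains the center of another. Then its density, with areas counted with multiplicity, is at most $2\pi/\sqrt3$.

Apply this to the $\mathbb Z^2$-periodic repetition of the discs with centers $x\in\mathcal Y$ and radii $\min(D(x,\mathcal Y),\operatorname{dist}(x,\partial[0,1]^2))$. It shows that the squares of these radii sum to at most $2/\sqrt3$. Hölder's inequality gives $\tau\le(2/\sqrt3)^{\alpha/2}$, and pieces of the triangular lattice give the reverse inequality. ∎

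In Lemma 4 we assume (2) with $\beta\le\beta_c$. Put
$$
W_n:=pV_h\log n,\qquad
v_n:=\begin{cases}nW_n^{-1/p},&\beta=\beta_c,\\ n^{\beta/\beta_c},&\beta<\beta_c,\end{cases}
\qquad R_n:=(\log(n/v_n))^{2/\beta}.
$$
Call a sequence of events *negligible* if $v_n^{-1}\log$ of their probabilities tends to $-\infty$. Since $v_n=o(n)$, events of exponentially small probability are negligible. Define the outer part of the sample, and its contribution to $Z_n$, by
$$
\mathcal Y_n:=\mathcal X_n\setminus B(0,R_n),\qquad \Delta_n:=n^{-\rho}\sum_{x\in\mathcal Y_n}D(x,\mathcal X_n)^\alpha .
$$

**Lemma 4.** *We have $F(B(0,R_n))^n=e^{-o(v_n)}$, and for $u>0$,*
$$
\limsup_{n\to\infty}v_n^{-1}\log P[H(\mathcal Y_n)\ge uv_n]\le-u. \tag{8}
$$
*For each $\varepsilon>0$, outside a negligible event,*
$$
|Z_n-\Delta_n-\ell|\le\varepsilon,\qquad\text{and}\qquad D(x,\mathcal X_n)\le(1+\varepsilon)D_0(x,\mathcal Y_n)\ \text{ for all }x\in\mathcal Y_n. \tag{9}
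$$

*Proof.* For $0\le\eta<1$, assumption (2) gives
$$
n\int_{|x|>R_n}e^{\eta h}f\le Cn\exp(-c\log^2(n/v_n))=o(v_n).
$$
The case $\eta=0$ gives the first assertion. In general we get $Ee^{\eta H(\mathcal Y_n)}\le e^{o(v_n)}$, and (8) follows from Markov's inequality on letting $\eta\uparrow1$.

Fix $R$ with $F(B(0,R))>0$. Outside a negligible event, this ball contains more than $j$ sample points, and then $D_i\le|X_i|+R$ for all $i$. Since $R_n\to\infty$, this gives the second part of (9).

On the same event, Lemma 1(i) gives $\sum_{|X_i|\le R_n}D_i^d\le CR_n^d$. So, with $M_n:=R_n^{2/\rho}$,
$$
Z_n-\Delta_n\le T_{n,M_n}+M_n^{\alpha-d}\sum_{|X_i|\le R_n}D_i^d\le T_{n,M_n}+CR_n^{-d}.
$$
We have $ET_{n,M_n}\le EZ_n$, and $EZ_n\to\ell$ by the theorem of [13] quoted in Section 1. As $M_n$ is a power of $\log(n/v_n)$, the bound (4) shows that $\{T_{n,M_n}>\ell+\varepsilon/2\}$ is negligible.

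In the other direction, for fixed $M$,
$$
Z_n-\Delta_n\ge T_{n,M}-M^\alpha\operatorname{card}(\mathcal Y_n)/n .
$$
Here $\operatorname{card}(\mathcal Y_n)$ is binomial with success probability tending to zero, so $\{\operatorname{card}(\mathcal Y_n)>\delta n\}$ is negligible for each $\delta>0$. Taking $M$ large and applying Lemma 2 completes the proof. ∎

For the borderline case we use a partition $\mathcal Q$ of $\mathbb R^d\setminus\{0\}$, depending on $\varepsilon>0$. For each $k\in\mathbb Z$, cut the shell $[-2^{k+1},2^{k+1})^d\setminus[-2^k,2^k)^d$ into half-open cubes of side $2^{k-i}$. For a cube $Q$, let $\sigma_Q$ be its side and let $h_Q:=\inf_Qh$. Fix $i$ so large that $h\le(1+\varepsilon)h_Q$ on every $Q$. There are boundedly many cubes of each size, and $|x|=\Theta(\sigma_Q)$ on $Q$, with constants depending on $\varepsilon$.

When $\beta=\beta_c$, the function $h^{-p}$ is homogeneous of degree $-d$, and polar coordinates give
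$$
\int_{a\le|x|\le b}h(x)^{-p}dx=d\,V_h\log(b/a). \tag{10}
$$

**Lemma 5.** *Let $\beta=\beta_c$ and $\varepsilon>0$. There is $C$ such that, for all $0<a<b$ and all finite $\mathcal Y\subset\{a\le|x|\le b\}$,*
$$
L_0(\mathcal Y)\le\Big[(1+\varepsilon)^2\tau\,\big(d\,V_h\log(b/a)\big)^{\alpha/d}+C\Big]H(\mathcal Y)^\rho .
$$

*Proof.* Let $N_Q:=\operatorname{card}(\mathcal Y\cap Q)$, and sum below only over cubes with $N_Q>0$. For $x\in\mathcal Y\cap Q$ we have $D_0(x,\mathcal Y)\le\min(D(x,\mathcal Y\cap Q),C\sigma_Q)$. By (7) and scaling,
$$
L_0(\mathcal Y)\le(1+\varepsilon)\tau\sum_Q\sigma_Q^\alpha N_Q^\rho+C\sum_Q\sigma_Q^\alpha .
$$
The last sum is dominated by a geometric series, so it is at most $C\max_{x\in\mathcal Y}|x|^\alpha\le CH(\mathcal Y)^\rho$. By Hölder's inequality,
$$
\sum_Q\sigma_Q^\alpha N_Q^\rho\le\Big(\sum_QN_Qh_Q\Big)^\rho\Big(\sum_Q\sigma_Q^dh_Q^{-p}\Big)^{\alpha/d}.
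$$
The first sum on the right is at most $H(\mathcal Y)$. By (10), the second is at most $(1+\varepsilon)^pd\,V_h(\log(b/a)+C)$. Since $p\alpha/d<1$, the result follows. ∎

*Proof of Theorem 2.*

*The case $\beta>\beta_c$.* Corollary 1 shows that the probability is exponentially small. For the reverse bound, choose a ball on which $f$ is bounded away from zero, so large that the value of $\ell$ for the uniform density on it exceeds $\ell+t$. Then $P[Z_n>\ell+t]$ is at least $c^n$ times the corresponding probability for a uniform sample from this ball. The latter tends to 1 by Lemma 2.

*The case $\beta<\beta_c$.* We begin with $\kappa$. Suppose $H(\mathcal Y)=1$. Then $\mathcal Y\subset B(0,C)$, and the shell $\{2^k\le|x|<2^{k+1}\}$ contains at most $C2^{-k\beta}$ points of $\mathcal Y$. Lemma 1(i) gives
$$
L_0(\mathcal Y)\le C\sum_{-\infty<k\le C}2^{k(\alpha-\beta\rho)},
$$
which is finite because $\beta\rho<\alpha$. Hence $\kappa>0$.

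Let $e$ minimize $h$ on the unit sphere. The set $\{e\}$ shows that $\kappa\le h(e)$. If $\beta\le\alpha$, then
$$
L_0(\mathcal Y)^{\beta/\alpha}\le\Big(\sum_{x\in\mathcal Y}|x|^\alpha\Big)^{\beta/\alpha}\le\sum_{x\in\mathcal Y}|x|^\beta\le H(\mathcal Y)/h(e),
$$
so $\kappa=h(e)$. If $\beta>\alpha$, the set $\{e,-\delta e\}$ has $L_0=1+\delta^\alpha$ and $H=h(e)+O(\delta^\beta)$. Taking $\delta$ small gives $\kappa<h(e)$.

Let $\varepsilon\in(0,t)$. By (9), outside a negligible event, $Z_n>\ell+t$ implies $L_0(\mathcal Y_n)\ge(1+\varepsilon)^{-\alpha}(t-\varepsilon)n^\rho$, and hence
$$
H(\mathcal Y_n)\ge\kappa(1+\varepsilon)^{-\beta}(t-\varepsilon)^{\beta/\alpha}v_n .
$$
Applying (8) and letting $\varepsilon\downarrow0$ gives the upper bound on the probability.

For the lower bound, take $\mathcal Y=\{y_1,\dots,y_k\}$ with $L_0(\mathcal Y)=1$ and $H(\mathcal Y)\le\kappa+\varepsilon$. Put $a_n:=((t+3\varepsilon)n^\rho)^{1/\alpha}$. Consider the event that $X_i\in B(a_ny_i,1)$ for $i\le k$ and $|X_i|\le R_n$ for $k<i\le n$. By (2) and Lemma 4, its probability is
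$$
\exp\big(-(1+o(1))H(\mathcal Y)(t+3\varepsilon)^{\beta/\alpha}v_n\big).
$$
On this event $D_i\ge a_nD_0(y_i,\mathcal Y)-R_n-2$ for $i\le k$. Since $R_n=o(a_n)$, we get $\Delta_n\ge t+2\varepsilon$ for large $n$. By (9), after removing a negligible event we have $Z_n>\ell+t$. Now let $\varepsilon\downarrow0$.

*The case $\beta=\beta_c$: upper bound.* Let $0\le\theta_1<\theta_2\le1$ and $\theta:=\theta_2-\theta_1$. Let $\mathcal Y'$ be the part of $\mathcal Y_n$ in $\{n^{\theta_1/\beta}<|x|\le n^{\theta_2/\beta}\}$, and let $\Delta'$ be its contribution to $\Delta_n$. For this annulus, $d\,V_h\log(b/a)=\theta W_n\to\infty$. Also $n^{-\rho}W_n^{\alpha/d}=v_n^{-\rho}$, and $D_0(x,\mathcal Y_n)\le D_0(x,\mathcal Y')$ for $x\in\mathcal Y'$. So (9) and Lemma 5 show that for each $\varepsilon>0$, outside a negligible event,
$$
H(\mathcal Y')\ge(1-\varepsilon)\,\theta\Big(\frac{\Delta'}{\theta\tau}\Big)^{1/\rho}v_n. \tag{11}
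$$
By (2), the event $\{\max_{i\le n}|X_i|>n^{1/\beta}\}$ is negligible. Take $\theta_1=0$ and $\theta_2=1$. Outside a negligible event, $Z_n>\ell+t$ then implies $H(\mathcal Y_n)\ge(1-\varepsilon)((t-\varepsilon)/\tau)^{1/\rho}v_n$. The upper bound follows from (8).

*The case $\beta=\beta_c$: lower bound.* Fix $\varepsilon\in(0,1/2)$. By Lemma 3 and the continuity of $L_\partial$, there are $k_0\in\mathbb N$ and $k_0$ disjoint balls of equal radius in $(0,1)^d$, such that any choice of one point from each ball has $L_\partial\ge(1-\varepsilon)\tau k_0^\rho$. Call this family of balls the *pattern*.

Let $\mathcal Q_n$ consist of the cubes of $\mathcal Q$ that meet $\{n^{\varepsilon/\beta}\le|x|\le n^{(1-\varepsilon)/\beta}\}$. Define
$$
W:=\sum_{Q\in\mathcal Q_n}\sigma_Q^dh_Q^{-p},\qquad
a:=n\Big(\frac{t+2\varepsilon}{(1-\varepsilon)\tau W}\Big)^{1/\rho},\qquad
\nu_Q:=a\,\sigma_Q^dh_Q^{-d/\alpha}.
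$$
By (10), $(1-2\varepsilon)W_n\le W\le CW_n$. The choice of $\nu_Q$ gives equality in the Hölder step of Lemma 5:
$$
\sum_{Q\in\mathcal Q_n}\nu_Qh_Q=aW,\qquad\sum_{Q\in\mathcal Q_n}\sigma_Q^\alpha\nu_Q^\rho=a^\rho W. \tag{12}
$$
Moreover $\nu_Q=\Theta(a\sigma_Q^{-\beta})$. So for large $n$, uniformly over $Q\in\mathcal Q_n$, we have $n^{\varepsilon/2}\le\nu_Q\le n^{1-\varepsilon}$ and $h_Q\ge cn^\varepsilon$.

Divide each $Q\in\mathcal Q_n$ into $k_Q^d$ equal subcubes, where $k_Q:=\lceil(\nu_Q/k_0)^{1/d}\rceil$, and place a scaled copy of the pattern in each subcube. Then $Q$ contains $N_Q:=k_0k_Q^d$ balls, with $\nu_Q\le N_Q\le(1+o(1))\nu_Q$. For large $n$, each of these balls has radius at least $n^{-1/d}$. By (2), and since $\log n=o(h_Q)$, each has $F$-measure at least $e^{-(1+2\varepsilon)h_Q}$. The total number of balls is $N\le Cn^{-\varepsilon}aW=o(n)$.

List the balls in any order. Consider the event that $X_i$ lies in the $i$th ball for $i\le N$, and that $|X_i|\le R_n$ for $N<i\le n$. By (12) and Lemma 4, minus the logarithm of its probability is at most
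$$
(1+3\varepsilon)aW+o(v_n)\le\Big[(1+3\varepsilon)(1-2\varepsilon)^{-1/p}\Big(\frac{t+2\varepsilon}{(1-\varepsilon)\tau}\Big)^{1/\rho}+o(1)\Big]v_n .
$$
On this event, each subcube contains exactly the $k_0$ sample points assigned to it. By scaling and (12),
$$
n^\rho\Delta_n\ge(1-\varepsilon)\tau\sum_{Q\in\mathcal Q_n}k_Q^d\Big(\frac{\sigma_Q}{k_Q}\Big)^\alpha k_0^\rho
=(1-\varepsilon)\tau\sum_{Q\in\mathcal Q_n}\sigma_Q^\alpha N_Q^\rho\ge(t+2\varepsilon)n^\rho .
$$
By (9), after removing a negligible event we have $Z_n>\ell+t$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

*Proof of Corollary 2.* Here $\rho=1/2$, $p=1$ and $\beta_c=2$. If $\Sigma$ is the covariance matrix, then (2) holds with $h(x)=x^{T}\Sigma^{-1}x/2$. Direct calculation gives $V_h=2\pi\sqrt{\det\Sigma}=\ell^2$, and Lemma 3 gives $\tau^2=2/\sqrt3$. Apply Theorem 2 with $t=u\ell$. ∎

*Proof of Theorem 3.* Let $\theta\in(0,1)$. Write $\Delta_n=\Delta'+\Delta''$, where $\Delta'$ is the contribution of the points with $|x|\le n^{\theta/\beta}$. Apply (11) to the ranges $(0,\theta)$ and $(\theta,1)$. For each $\varepsilon>0$, outside a negligible event,
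$$
H(\mathcal Y_n)\ge(1-\varepsilon)\Phi(\Delta',\Delta'')v_n,\qquad
\Phi(z',z''):=\theta\Big(\frac{z'}{\theta\tau}\Big)^{1/\rho}+(1-\theta)\Big(\frac{z''}{(1-\theta)\tau}\Big)^{1/\rho}.
$$
By strict convexity, the minimum of $\Phi$ over $\{z',z''\ge0,\ z'+z''\ge t\}$ is $(t/\tau)^{1/\rho}$, and it is attained only at $z_*:=(\theta t,(1-\theta)t)$.

The function $\Phi$ is continuous and tends to infinity at infinity. Hence, given $\delta>0$, there are $\varepsilon>0$ and $u>(t/\tau)^{1/\rho}$ such that $(1-\varepsilon)\Phi(z)\ge u$ whenever $z=(z',z'')$ satisfies $z'+z''\ge t-\varepsilon$ and $|z-z_*|\ge\delta$. By (8) and (9),
$$
\limsup_{n\to\infty}v_n^{-1}\log P\big[Z_n>\ell+t,\ |(\Delta',\Delta'')-z_*|\ge\delta\big]\le-u .
$$
Comparing with Theorem 2, we see that $(\Delta',\Delta'')\to z_*$ in conditional probability. Negligible events have conditional probability tending to zero, so (9) also gives $Z_n-\Delta_n\to\ell$ in conditional probability. This proves the theorem for $\theta<1$.

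It also shows that $Z_n\to\ell+t$ in conditional probability. The case $\theta=1$ follows, since $\{\max_{i\le n}|X_i|>n^{1/\beta}\}$ is negligible. ∎

## References

[1] L. E. Baum, M. Katz and R. R. Read (1962). Exponential convergence rates for the law of large numbers. *Trans. Amer. Math. Soc.* **102**, 187–199.

[2] P. J. Bickel and L. Breiman (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. *Ann. Probab.* **11**, 185–214.

[3] L. Devroye and L. Györfi (2021). On the consistency of the Kozachenko–Leonenko entropy estimate. arXiv:2102.12952.

[4] L. Fejes Tóth (1965). Minkowskian distribution of discs. *Proc. Amer. Math. Soc.* **16**, 999–1004.

[5] C. Hirsch, B. Jahnel and A. Tóbiás (2020). Lower large deviations for geometric functionals. *Electron. Commun. Probab.* **25**.

[6] C. Hirsch and D. Willhalm (2022). Upper large deviations for power-weighted edge lengths in spatial random networks. arXiv:2203.02190.

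[7] M. Kadlicskó and Z. Lángi (2021). On generalized Minkowski arrangements. arXiv:2102.03541.

[8] N. Leonenko, L. Pronzato and V. Savani (2008). A class of Rényi information estimators for multidimensional densities. *Ann. Statist.* **36**, 2153–2182.

[9] C. McDiarmid (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.

[10] A. V. Nagaev (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I. *Theory Probab. Appl.* **14**, 51–64.

[11] D. Pál, B. Póczos and C. Szepesvári (2010). Estimation of Rényi entropy and mutual information based on generalized nearest-neighbor graphs. *Advances in Neural Information Processing Systems* **23**.

[12] M. D. Penrose and J. E. Yukich (2003). Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* **13**, 277–303.

[13] M. D. Penrose and J. E. Yukich (2009). Laws of large numbers and nearest neighbor distances. arXiv:0911.0331.

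[14] W. T. Rhee (1993). On the stochastic Euclidean travelling salesperson problem for distributions with unbounded support. *Math. Oper. Res.* **18**, 292–299.

[15] T. Schreiber and J. E. Yukich (2005). Large deviations for functionals of spatial point processes with applications to random packing and spatial graphs. *Stochastic Process. Appl.* **115**, 1332–1356.

[16] T. Seppäläinen and J. E. Yukich (2001). Large deviation principles for Euclidean functionals and other nearly additive processes. *Probab. Theory Related Fields* **120**, 309–345.

[17] J. M. Steele and T. L. Snyder (1989). Worst-case growth rates of some classical problems of combinatorial optimization. *SIAM J. Comput.* **18**, 278–287.

[18] A. R. Wade (2007). Explicit laws of large numbers for random nearest-neighbour-type graphs. *Adv. Appl. Probab.* **39**, 326–342.

[19] J. E. Yukich (1998). *Probability Theory of Classical Euclidean Optimization Problems.* Lecture Notes in Mathematics 1675, Springer.
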